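# Stability Limits of Certainty Equivalence with a One-Sided State-based Scheduler

Claude

*Autonomous unpublished manuscript*

**Abstract.** A state-based scheduler gives the control signal a dual effect, so certainty equivalent control is in general not optimal. We ask whether it is at least stabilizing. The scheduler studied here requests a transmission when an output exceeds a level, and the network blocks slots independently with probability $p$. The controller applies a linear gain to the exact conditional mean of the state. For a scalar plant with Gaussian noise and pole $a>1$, some choice of LQ weights gives mean-square stability if and only if $\ln a^2+pa^2<1$. Without losses, the limit is $a<\sqrt e$. For every $a>1$, a large enough control weight gives instability. These facts follow from a necessary and sufficient condition for plants of any order that have a simple dominant pole $a>1$ and satisfy two sign conditions, on the noise and on the closed-loop response. For the same plants, a probing controller recovers the classical limit $pa^2<1$. Between the two limits, removing the dual effect destroys stabilizability: with the control-independent scheduler that reproduces the certainty equivalent schedule, every controller has infinite cost.

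## I. Introduction

Consider a control loop whose sensor acts as an alarm: it asks for access to a shared network only when a monitored output is above a set level. This is a state-based scheduler in the sense of Ramesh, Sandberg and Johansson [1]. They showed that such schedulers create a dual effect [2], [3], because the controller can steer the state into the region where it is reported. Their two-step example uses the one-sided rule $x_k\ge0.5$, and its optimal input differs from the certainty equivalent (CE) input by a probing term. They also remove the dual effect by making the scheduler independent of the applied controls, and point out that this changes the problem.

In this paper, we ask whether the loop can be *stabilized* without the probing term. There is reason to expect so. A controller with the exact conditional mean reads silence as evidence that the output is low, and pushes it back towards the level. The issue is whether this search is faster than the unstable mode.

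If every state is offered to a network that loses packets with probability $p$, the stability limit is $pa^2<1$, where $a$ is the dominant pole [4], [5]. If the scheduler and controller are designed jointly, CE control is optimal [6], [7]. A fixed threshold rule is harder to analyze, because the exact filter is not Gaussian [8], [9]. This is commonly avoided through a Gaussian approximation or a randomized trigger [10]. Recent work bounds the loss of CE control from above [11], and exhibits a gap to the optimum for stable plants with bilinear observations [12]. None of these works gives the stability boundary of the CE loop with a one-sided scheduler.

The paper makes two contributions. The first is this boundary. Suppose that the noise is Gaussian, the losses are i.i.d., and the plant has a simple dominant pole $a>1$. Under two sign conditions, which always hold for scalar LQ designs, the CE loop is mean-square stable if and only if

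$$
pa^2<1\qquad\text{and}\qquad G+\frac{pa^2}{1-pa^2}<\frac1{\ln a^2}. \tag{1}
$$

Here $G\ge1$ is an explicit mean lag of the closed loop. The condition depends on neither the scheduler level nor the size of the noise. We also find the critical order above which the moments of the state diverge.

The second contribution identifies the role of the dual effect for these plants. A simple probing controller stabilizes the loop whenever $pa^2<1$. If (1) fails and the dual effect is removed by the equivalent-scheduler construction of [1], applied to the CE loop, then no controller stabilizes it. Thus the non-equivalence observed in [1] can be the difference between a finite and an infinite optimal cost.

Section II formulates the problem. Section III analyzes CE control, and Section IV presents the probing controller. Section V treats two other schedulers and discusses related ideas. Examples and conclusions follow in Sections VI and VII.

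## II. Preliminaries

This section describes the loop and reduces its analysis to the intervals between packets.

### A. Problem Formulation

**Plant:** The state obeys $x_{k+1}=Ax_k+Bu_k+w_k$, with $w_k$ i.i.d. $\mathcal N(0,R_w)$. The initial state $x_0$ is arbitrary, deterministic and known to the controller.

**Scheduler:** For a given vector $c$ and level $\theta\in\mathbb R$, the request indicator is

$$
\gamma_k=\mathbf 1\{c^Tx_k\ge\theta\}. \tag{2}
$$

**Network:** Other traffic blocks slot $k$ when $n_k=1$. The $n_k\in\{0,1\}$ are i.i.d., independent of the noise, with $\Pr(n_k=1)=p\in[0,1)$. The state is delivered when $\delta_k=\gamma_k(1-n_k)$ equals one. We set $\delta_0=1$. This model is narrower than that of [1], where the traffic may be correlated with the state.

**Controller:** The input $u_k$ is a function of $\mathbb I_k=\{\delta_j,\delta_jx_j:j\le k\}$. In particular, a blocked request looks the same as no request. Fix a gain $L$ such that $A_c=A-BL$ is Schur stable. The *CE controller* is

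$$
u_k=-L\hat x_k,\qquad \hat x_k=\mathbb E[x_k\mid\mathbb I_k], \tag{3}
$$

and we write $\tilde x_k=x_k-\hat x_k$. The main case is the stationary LQ gain for the cost

$$
J=\limsup_{N\to\infty}\frac1N\sum_{k<N}\mathbb E[x_k^TQ_1x_k+u_k^TQ_2u_k],\qquad Q_1,Q_2\succ0,
$$

but other gains are allowed. The loop is *mean-square stable* if $\sup_k\mathbb E|x_k|^2<\infty$.

Two questions guide the analysis.

1. When does the CE controller stabilize the loop?
2. When it fails, can a controller succeed by using the dual effect?

### B. Definitions and Properties

**Assumptions:** We use the following conditions.

- **A1.** $A$ has an algebraically simple eigenvalue $a>1$, and its other eigenvalues have smaller modulus. The right eigenvector $v$ satisfies $c^Tv\ne0$. We scale $v$ and the left eigenvector $\ell$ so that $c^Tv=\ell^Tv=1$.
- **A2.** $c^TA^jR_w\ell>0$ for all $j\ge0$.
- **A3.** $\kappa_j:=a^{-j-1}c^TA_c^jBLv\ge0$ for all $j\ge0$.

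A1 and A2 are in force throughout. A2 says that each noise sample moves the output and the dominant mode in positively correlated ways. It holds, for instance, if the scheduler monitors that mode ($c=\ell$) and the noise excites it.

Since $BLv=(aI-A_c)v$, the $\kappa_j$ are the successive decrements of $a^{-j}c^TA_c^jv$. Hence

$$
\sum_{j\ge0}\kappa_j=1,\qquad G:=\sum_{j\ge0}(j+1)\kappa_j=c^T(I-A_c/a)^{-1}v. \tag{4}
$$

We call $G$ the *loop lag*. For a single input, A3 says exactly that the closed-loop step response from the input to $c^Tx$ is monotone.

**Definition 2.1 (Silence Exponent).** Under A3, the function

$$
F(\omega)=\omega\Big(G+\frac{pe^\omega}{1-pe^\omega}\Big),\qquad \omega>0,\ \ pe^\omega<1,
$$

increases from $0$ to $\infty$. The *silence exponent* $\nu$ is the solution of $F(\nu)=1$.

Since $G\ge1$, we have $\nu\le1$. Condition (1) is the statement $2\ln a<\nu$.

**Notation:** Fix $\rho\in(0,1)$ and $\beta\in(1/a,1)$ such that $\|A_c^j\|\le C\rho^j$ and $\|A^j-a^jv\ell^T\|\le C(a\beta)^j$. Then $|\kappa_j|\le C(\rho/a)^j$. The letter $C$ denotes a positive constant that may change between occurrences. The standard normal density and tail are $\varphi$ and $\bar\Phi$, and $\|\cdot\|_2$ is the $L^2$ norm.

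For a centered Gaussian vector $X$, a standard normal $Z$, and an event $\Omega$ of probability $e^{-\Lambda}$, we have

$$
\mathbb E[|X|^q\mid\Omega]\le C_q\|X\|_2^q(1+\Lambda)^{q/2},\qquad \mathbb E[Z\mid\Omega]\le\sqrt{2\Lambda}. \tag{5}
$$

The first bound follows by integrating the Gaussian tail. The second is Jensen's inequality applied to $e^{\lambda Z}$, optimized over $\lambda$.

**Bursts:** A *burst* starts at a reception and ends just before the next one. Within a burst, we count time from zero and denote the received state by $x$. A controller *restarts* if its inputs during a burst depend only on $x$ and the elapsed time. The CE controller restarts, because later noise and traffic are independent of the past.

During a burst, $x_k=\bar x_k+\xi_k$, where $\bar x_k$ is deterministic given $x$ and $\xi_k=\sum_{j<k}A^{k-1-j}w_j$. Let $\sigma^2=\ell^TR_w\ell/(a^2-1)$, which is positive by A2, and define

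$$
Z=-\frac1\sigma\sum_{j\ge0}a^{-j-1}\ell^Tw_j,\qquad Y_k=-\frac{c^T\xi_k}{\sigma a^k},\qquad t_k=\frac{c^T\bar x_k-\theta}{\sigma a^k}.
$$

Then $Z$ is standard normal, and the scheduler is silent exactly when $Y_k>t_k$. The event that nothing arrives in slots $1,\dots,k$ is

$$
\Omega_k=\bigcap_{j=1}^k\big(\{Y_j>t_j\}\cup\{n_j=1\}\big).
$$

We write

$$
P_k=P_k(x)=\Pr(\Omega_k),\quad \Lambda_k=-\ln P_k,\quad \hat z_k=\mathbb E[Z\mid\Omega_k],\quad h_k(z)=\Pr(\Omega_k\mid Z=z).
$$

Finally, let $k_x=\ln(1+|x|)/\ln(a/\rho)$, so that $|x|(\rho/a)^k\le1$ for $k\ge k_x$.

**Lemma 2.1.** *For any thresholds $t_j$, the following hold.*

1. *$\|\xi_k/(\sigma a^k)+vZ\|_2\le C\beta^k$, and hence $\|Y_k-Z\|_2\le C\beta^k$.*
2. *For $j\ge1$, $Y_j=\alpha_jZ+\zeta_j$, where the sequence $(\zeta_j)$ is independent of $Z$, $\inf_j\alpha_j>0$, and $|\alpha_j-1|+\|\zeta_j\|_2\le C\beta^j$. The function $h_k$ is nondecreasing, $P_k>0$, and $\hat z_k\ge0$.*
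3. *$\hat z_j\le\hat z_k+C\beta^j\sqrt{1+\Lambda_k}$ for $0\le j\le k$.*
4. *The density of $Z$ given $\Omega_k$ is at most $1+\sqrt{2\Lambda_k}$.*

*Proof:* Replacing $A^i$ by $a^iv\ell^T$ in $\xi_k$ gives an error $O((a\beta)^k)$ in $L^2$. Extending the resulting sum to all $j\ge0$ gives an error $O(1)$. This proves 1).

For 2), A2 gives

$$
\alpha_j=\operatorname{Cov}(Y_j,Z)=\sigma^{-2}a^{-j}\sum_{i<j}a^{-i-1}c^TA^{j-1-i}R_w\ell>0 .
$$

The bounds follow from 1). Each $Y_j$ increases with $Z$, so $h_k$ is nondecreasing with limit one. This gives $P_k>0$ and $\hat z_k\ge0$.

For 3), passing from $\Omega_{k-1}$ to $\Omega_k$ reweights the law of $Y_k$ by the nondecreasing function $p+(1-p)\mathbf 1\{Y_k>t_k\}$. Thus $\mathbb E[Y_k\mid\Omega_k]\ge\mathbb E[Y_k\mid\Omega_{k-1}]$. Replace $Y_k$ by $Z$ using 1) and (5), and sum over the steps from $j$ to $k$.

For 4), monotonicity gives $P_k\ge h_k(z)\bar\Phi(z)$. So the density $\varphi(z)h_k(z)/P_k$ is at most $\varphi(z)/\bar\Phi(z)\le1+|z|$. For $|z|\ge\sqrt{2\Lambda_k}$, it is also at most $\varphi(z)/P_k\le1$. ∎

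The next lemma passes from one burst to the whole trajectory.

**Lemma 2.2.** *Consider a restarting controller, and let $e_k=u_k+Lx_k$. Let $q>0$, $r\in[a,a/\rho)$ and $\omega>q\ln r$. Suppose that, for all $x$ and $k$,*

$$
\mathbb E[|e_k|^q\mid\Omega_k]\le Cr^{qk}(1+\Lambda_k)^{q/2},\qquad P_k(x)\le C(1+k)^Ce^{-\omega(k-k_x)} .
$$

*Then the $q$th moments of the state and the input are bounded over time.*

*Proof:* Choose $\omega'$ with $q\ln r<\omega'<\min\{\omega,q\ln(a/\rho)\}$, and put $q'=\omega'/\ln(a/\rho)<q$. Since $P_k(1+\Lambda_k)^{q/2}\le CP_k^{\omega'/\omega}$,

$$
\mathbb E[|e_k|^q;\Omega_k]\le C(1+k)^C(r^qe^{-\omega'})^k(1+|x|)^{q'} .
$$

The coefficients are summable in $k$.

Return to absolute time, and let $\mu_t=\max_{j\le t}\mathbb E(1+|x_j|)^q$. Summing over the time of the last reception and using Jensen's inequality gives $\mathbb E|e_t|^q\le C\mu_t^{q'/q}$. The state obeys $x_{t+1}=A_cx_t+Be_t+w_t$, with $A_c$ stable. Hence $\mu_{t+1}\le C+C\mu_t^{q'/q}$, so $\mu_t$ is bounded. The bound on $u_t=e_t-Lx_t$ follows. ∎

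## III. Stability of Certainty Equivalent Control

In this section, the controller is (3), and A1–A3 hold. We first show that the controller moves the threshold $t_k$ behind the conditional mean $\hat z_k$. We then bound the probability of a long silence from both sides, and deduce the stability condition.

### A. The Threshold Follows the Estimate

**Lemma 3.1.** *For $k\ge1$, with $C$ independent of $x$,*

$$
\Big|t_k-\sum_{i<k}\kappa_i\hat z_{k-1-i}\Big|\le C\beta^k\sqrt{1+\Lambda_{k-1}}+C|x|(\rho/a)^k. \tag{6}
$$

*Proof:* On $\Omega_k$, we have $\hat x_k=\bar x_k+\hat\xi_k$, with $\hat\xi_k=\mathbb E[\xi_k\mid\Omega_k]$. Therefore

$$
\bar x_k=A_c^kx-\sum_{i<k}A_c^iBL\hat\xi_{k-1-i}.
$$

By Lemma 2.1 and (5), $\hat\xi_j=-\sigma a^j\big(v\hat z_j+O(\beta^j\sqrt{1+\Lambda_j})\big)$. Insert this in the definition of $t_k$, and use $\rho/a<1/a<\beta$. ∎

A long silence drives the estimate into the Gaussian tail, where an exponential scale is convenient. Let

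$$
\psi(s)=\bar\Phi^{-1}(e^{-s}),\qquad s>0,
$$

so that $\psi^{-1}(Z)$ is a unit exponential variable. The hazard rate $\varphi/\bar\Phi$ is increasing, and its derivative tends to one. Hence $\psi$ is increasing and concave, and as $s\to\infty$,

$$
\psi(s)\sim(2s)^{1/2},\qquad\psi'(s)\sim(2s)^{-1/2},\qquad\psi''(s)\sim-(2s)^{-3/2}. \tag{7}
$$

For $\omega>0$ with $pe^\omega<1$, define

$$
H_\omega(u)=\sum_{i\ge0}(1-p)p^i\,\mathbf 1\{u>-i\omega\},
$$

with $0^0=1$. Equivalently, $H_\omega(u)=p^i$ for the least $i\ge0$ with $u>-i\omega$.

Let $U_\omega$ have density proportional to $e^{-u}H_\omega(u)$. It is distributed as a unit exponential variable minus $\omega I$, where $I$ is independent and $\Pr(I=i)\propto(pe^\omega)^i$. Its density decays exponentially on both sides, and

$$
\mathbb EU_\omega=\omega G+1-F(\omega). \tag{8}
$$

These objects explain Definition 2.1. If the threshold advances by $\omega$ per step on the exponential scale, then $H_\omega$ is the likelihood of silence, seen from the current threshold. The estimate then leads the threshold by $\mathbb EU_\omega$. Recursion (6) asks for a lead of $\omega G$, and the two agree at $\omega=\nu$. The next two lemmas turn this observation into bounds.

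### B. A Lower Bound on the Probability of Silence

**Lemma 3.2.** *For each $x$, there is a constant $C_x$ such that $P_k(x)\ge e^{-\nu k}/C_x$ for all $k$.*

*Proof:* Constants in this proof may depend on $x$.

*Step 1: a crude growth bound.* Let $T_k=\max\{1,t_1,\dots,t_k\}$, and fix $\varepsilon>0$. With probability at least $1/2$, $\sup_j|\zeta_j|\le C$. Also, all but finitely many $\alpha_j$ exceed $1/(1+\varepsilon)$. Hence $h_k(z)\ge1/2$ whenever $z\ge(1+\varepsilon)T_k+C_\varepsilon$. The inequality $\bar\Phi(z)\ge\varphi(z+1)$ for $z\ge0$, together with (5), now gives

$$
\hat z_k\le\sqrt{2\Lambda_k}\le(1+\varepsilon)T_k+C_\varepsilon .
$$

By (6), $T_{k+1}\le(1+C\beta^k)\big((1+\varepsilon)T_k+C_\varepsilon\big)$. As $\varepsilon$ is arbitrary, both $T_k$ and $\Lambda_k$ are at most $e^{o(k)}$.

*Step 2: an upper barrier.* Let $s_j=s_0+\nu j$, with $s_0$ large. We prove by induction that

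$$
\hat z_k\le\psi(s_k+\nu G). \tag{9}
$$

This holds for $k=0$, since $\hat z_0=0$. Suppose that it holds at all times before $k$. For $1\le j\le k$, Jensen's inequality and (4) give

$$
\sum_{i<j}\kappa_i\hat z_{j-1-i}\le\sum_{i\ge0}\kappa_i\,\psi\big(s_j+\nu G-\nu\min\{i+1,j\}\big)\le\psi(s_j)+C\beta^j .
$$

By (6) and Step 1, it follows that $t_j\le\psi(s_j)+C\beta^{j/2}$, with $C$ independent of $s_0$.

Write $s=s_k$, $s'=s+s^{-2}$ and $m=\lceil D\ln s\rceil$, where the large constant $D$ is chosen before $s_0$. We claim that

$$
h_k(\psi(s'+u))\ge(1-s^{-2})H_\nu(u),\qquad-\nu m<u\le\nu G. \tag{10}
$$

To see this, condition on $Z=z=\psi(s'+u)$, which is of order $\sqrt s$. Let $i\ge0$ be the least integer with $u>-i\nu$.

- For $j\le m$, Step 1 gives $t_j\le s^{o(1)}$, while $\alpha_jz\ge\sqrt s/C$. So $Y_j>t_j$ for all these $j$, except with probability at most $s^{-2}/2$.
- For $m<j\le k-i$, we have $t_j\le\psi(s_j)+s^{-4}$ and $z\ge\psi(s_j+s^{-2})\ge\psi(s_j)+s^{-3}$. By Markov's inequality, $|Y_j-z|\le s^{-4}$ for all $j>m$, except with probability at most $C\beta^ms^{9/2}\le s^{-2}/2$. Outside this event, $Y_j>t_j$ for these $j$ as well.

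At most $i$ slots remain, and they are all blocked with probability at least $p^i$. This proves (10).

Now let $\bar z=\psi(s+\nu G)$, and write

$$
\mathbb E[Z-\bar z;\Omega_k]=e^{-s'}\int_{-s'}^\infty\big(\psi(s'+u)-\bar z\big)\,h_k(\psi(s'+u))\,e^{-u}\,du .
$$

Where the first factor is positive, we have $u>0$, and so $h_k\le1=H_\nu(u)$. Where it is negative, we use (10) for $u>-\nu m$ and discard the rest. Up to a positive factor, the integral is therefore at most

$$
\mathbb E\big[\psi(s'+U_\nu)-\bar z;\ U_\nu>-\nu m\big]+O(s^{-2}). \tag{11}
$$

Concavity and (7) give

$$
\psi(s'+u)-\bar z\le\psi'(s+\nu G)\,(u-\nu G+s^{-2})-C^{-1}s^{-3/2}\,\mathbf 1\{u>\nu G+1\}.
$$

By (8), $\mathbb EU_\nu=\nu G$. For large $D$, the exponential tail then gives $\mathbb E[U_\nu-\nu G;U_\nu>-\nu m]=O(s^{-2})$. Thus (11) is at most $O(s^{-2})-C^{-1}s^{-3/2}$, which is negative for large $s_0$. This proves (9).

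Finally, integrating (10) over $0<u\le\nu G$ gives $P_k\ge e^{-s_k}/C$. ∎

### C. An Upper Bound on the Probability of Silence

For stability, we also need to control the dependence on the received state.

**Lemma 3.3.** *For each $\omega\in(0,\nu)$, there is a constant $C$ such that, for all $x$ and $K$,*

$$
P_K(x)\le C(1+K)^Ce^{-\omega(K-k_x)} .
$$

*Proof:* Constants here are independent of $x$ and $K$. Put $\varepsilon=K^{-2}$ and $k_0=\lceil k_x+D\ln K\rceil$. We may assume that $K$ is large, $\Lambda_K\le K$ and $k_0<K$, since otherwise the bound is immediate.

For large $D$, (6) and Lemma 2.1 give

$$
\sum_{i<j}\kappa_i\hat z_{j-1-i}-\varepsilon\ \le\ t_j\ \le\ \hat z_k+\varepsilon,\qquad k_0<j\le k\le K. \tag{12}
$$

Moreover, the event $\mathcal B=\{|Y_j-Z|>\varepsilon\text{ for some }j>k_0\}$ has probability at most $e^{-K^2}$.

*Step 1: a comparison principle.* Let $k_0\le k_1<k\le K$, and suppose that $\underline t_j\le t_j-\varepsilon$ for $k_1<j\le k$. Define

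$$
g(z)=\prod_{k_1<j\le k}\big(p+(1-p)\mathbf 1\{z>\underline t_j\}\big).
$$

We claim that

$$
P_k\le\mathbb Eg(Z)+e^{-K^2},\qquad \hat z_k\ge\frac{\mathbb E[Zg(Z)]}{\mathbb Eg(Z)}-2\varepsilon. \tag{13}
$$

Averaging over the traffic after time $k_0$ replaces $\mathbf 1_{\Omega_k}$ by $\Pi\,\mathbf 1_{\Omega_{k_0}}$, where

$$
\Pi=\prod_{k_0<j\le k}\big(p+(1-p)\mathbf 1\{Y_j>t_j\}\big).
$$

Outside $\mathcal B$, we have $\Pi\le g(Z)$. This proves the first bound.

For the second, let $y=\hat z_k+2\varepsilon$. Outside $\mathcal B$, (12) shows that $\Pi=g(Z)=1$ when $Z>y$. Hence $(Z-y)\Pi\ge(Z-y)g(Z)$ outside $\mathcal B$, and

$$
-2\varepsilon P_k=\mathbb E[Z-y;\Omega_k]\ge\mathbb E[(Z-y)g(Z)h_{k_0}(Z)]-\mathbb E[|Z-y|;\mathcal B].
$$

The last expectation is at most $C\sqrt K e^{-K^2/2}<2\varepsilon P_k$. Since $h_{k_0}$ is nondecreasing, we obtain

$$
0>\mathbb E[(Z-y)g(Z)h_{k_0}(Z)]\ge h_{k_0}(y)\,\mathbb E[(Z-y)g(Z)].
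$$

Thus $\mathbb E[(Z-y)g(Z)]<0$, which proves (13).

*Step 2: the estimate passes every fixed level.* Call $y\ge0$ *attainable* if there is an $m$ such that $\hat z_k\ge y$ for $k_0+m\le k\le K$, for all large $K$ and all $x$ under consideration. The level $0$ is attainable.

Suppose that $y$ is attainable and $y'<y$. By (12), $t_j\ge y'+\varepsilon$ for $k_1<j\le K$, where $k_1-k_0$ is a suitable constant. Apply (13) with $\underline t_j=y'$. Then $g$ equals $1$ above $y'$ and $p^{k-k_1}$ below it, so the ratio in (13) tends to $\mathbb E[Z\mid Z>y']$ as $k-k_1\to\infty$. Every smaller nonnegative level is therefore attainable.

The function $y\mapsto\mathbb E[Z\mid Z>y]$ is continuous and exceeds $y$. Hence the attainable levels have no finite supremum. By (12), the thresholds also pass every fixed level within a bounded time after $k_0$.

*Step 3: a lower barrier.* Let $\eta=(1-F(\omega))/3>0$. As $s\to\infty$,

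$$
\sum_{i:\,\omega(i+1)<s}\kappa_i\,\psi\big(s-\omega(i+1)+\omega G+2\eta\big)=\psi(s)+\psi'(s)\big(2\eta+o(1)\big), \tag{14}
$$

$$
\mathbb E[\psi(s+U_\omega)\mid U_\omega>-s]=\psi(s)+\psi'(s)\big(\omega G+3\eta+o(1)\big). \tag{15}
$$

Indeed, for shifts of size at most $s^{1/4}$, the Taylor remainder is $O(1/s)$ by (7), and the mean shifts are given by (4) and (8). Larger shifts are negligible, because the weights decay exponentially and $\psi$ is integrable at zero. Choose $s_*$ so that both $o(1)$ terms have modulus at most $\eta/2$ for $s\ge s_*$.

By Step 2, there is a $k_1=k_0+O(1)$ such that $\hat z_k$ and $t_k$ both exceed $\psi(s_*+\omega G+2\eta)+1$ for $k_1<k\le K$. If $K\le k_1$, the lemma is immediate. Otherwise, put $s_k=\omega(k-k_1)$. We prove by induction that

$$
t_k\ge\psi(s_k)+\varepsilon,\qquad \hat z_k\ge\psi(s_k+\omega G+2\eta),\qquad k_1<k\le K. \tag{16}
$$

This is already known when $s_k\le s_*$. Let $s_k>s_*$, and note that $\eta\psi'(s_k)\ge\eta\psi'(K)\ge4\varepsilon$ for large $K$.

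In the lower bound of (12), discard the nonnegative terms from times up to $k_1$, and apply (16) to the others. Then (14) gives the first inequality at time $k$.

Next, use (13) with $\underline t_j=\psi(s_j)$. For this choice, $g(\psi(s_k+u))=H_\omega(u)$ for $u>-s_k$. So the ratio in (13) is the left side of (15), and

$$
\hat z_k\ge\psi(s_k)+\psi'(s_k)(\omega G+2\eta)\ge\psi(s_k+\omega G+2\eta),
$$

where the last step uses concavity. This proves (16).

For the same $g$ at $k=K$, we have $\mathbb Eg(Z)\le e^{-s_K}\int e^{-u}H_\omega(u)\,du$. Hence (13) gives $P_K\le Ce^{-\omega(K-k_1)}$. Since $k_1\le k_x+D\ln K+C$, the lemma follows. ∎

### D. The Stability Condition

We can now answer the first question.

**Theorem 3.4.** *Consider the loop of Section II-A with the CE controller (3), under A1–A3. For every $\theta$ and $x_0$, the following hold.*

1. *$\lim_{k\to\infty}-k^{-1}\ln P_k(x)=\nu$ for every $x$.*
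2. *$\mathbb E|x_k|^q$ is bounded if $0<q<\nu/\ln a$, and grows exponentially if $q>\nu/\ln a$.*
3. *The loop is mean-square stable if and only if (1) holds. If (1) fails, including the case of equality, then $J=\infty$.*

*Proof:* Part 1) follows from Lemmas 3.2 and 3.3.

Suppose that $q\ln a<\nu$. During a burst, $e_k=L(\xi_k-\hat\xi_k)$. By (5) and Lemma 3.3, Lemma 2.2 applies with $r=a$, so the $q$th moment is bounded.

For the converse, fix $x$. Lemma 3.2 gives $\Lambda_k=O(k)$, so the density of $Z$ given $\Omega_k$ is $O(\sqrt k)$ by Lemma 2.1. Thus $\mathbb E[|Z-y|^q\mid\Omega_k]\ge k^{-q/2}/C_x$ for every constant $y$. By (5), the same holds with $Y_k$ in place of $Z$ for large $k$. On $\Omega_k$, both $c^Tx_k$ and $c^T\tilde x_k$ have the form $-\sigma a^k(Y_k-y)$. Hence, for large $k$,

$$
\min\big\{\mathbb E[|x_k|^q;\Omega_k],\ \mathbb E[|\tilde x_k|^q;\Omega_k]\big\}\ge k^{-q/2}e^{(q\ln a-\nu)k}/C_x. \tag{17}
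$$

Applying this to the first burst completes part 2).

It remains to show that $J=\infty$ when $2\ln a\ge\nu$. Define

$$
V_m(x)=\sum_{k\le m}\mathbb E[|\tilde x_k|^2;\Omega_k].
$$

By (17), $V_m(x)$ increases to infinity for each $x$. Each $Y_j$ has a density, so induction on $k$ shows that $t_k$, $P_k$ and $\hat\xi_k$ are continuous in $x$. Thus $V_m$ is continuous, and Dini's theorem shows that it diverges uniformly on compact sets.

Suppose that $J<\infty$. Then, in absolute time, $\sum_{t<N}\mathbb E|x_t|^2\le\bar JN$ for some $\bar J$ and all $N$. Lemma 3.3, with a small $\omega$, bounds the mean burst length $\sum_kP_k(x)$ by $C(1+|x|)$. Every time instant belongs to a burst. Therefore, for $R\ge1$,

$$
N\le C\sum_{\tau<N}\mathbb E[\delta_\tau(1+|x_\tau|)]\le C(1+R)\sum_{\tau<N}\Pr(\delta_\tau=1,\,|x_\tau|\le R)+\frac{2C\bar JN}R .
$$

Fix $R$ large. The sum of probabilities is then at least $N/C'$, for a constant $C'$. Counting only the bursts that start in this ball gives

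$$
\bar J(N+m)\ge\sum_{t<N+m}\mathbb E|\tilde x_t|^2\ge\frac N{C'}\min_{|x|\le R}V_m(x).
$$

Letting $N\to\infty$ and then $m\to\infty$ gives a contradiction. ∎

Thus the CE controller always finds the state again, and its waiting times have exponential tails. Nevertheless, all moments of sufficiently high order diverge, even on a lossless network.

**Corollary 3.5.** *Let $x_{k+1}=ax_k+bu_k+w_k$ be scalar, with $a>1$, $b\ne0$, $c\ne0$ and $R_w>0$. Let $L$ be the LQ gain, with Riccati solution $S$. Then A1–A3 hold, and $G=1+Q_2/(b^2S)$. Moreover:*

1. *Some choice of weights makes the CE loop mean-square stable if and only if*
$$
\ln a^2+pa^2<1. \tag{18}
$$
2. *For every $a>1$ and every $p$, the CE loop has $J=\infty$ when $Q_2/Q_1$ is large enough.*

*Proof:* A1 and A2 are immediate. Put $\lambda=bL/a=b^2S/(Q_2+b^2S)\in(0,1)$. Then $\kappa_j=\lambda(1-\lambda)^j$ and $G=1/\lambda$.

The lag always exceeds one, and it tends to one as $Q_2/Q_1\to0$. At $G=1$, condition (1) becomes (18), which proves 1).

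As $Q_2/Q_1\to\infty$, the closed-loop pole $a(1-\lambda)$ tends to $1/a$. Hence $\lambda\to1-a^{-2}<\ln a^2$, and (1) fails. ∎

## IV. Stabilization through the Dual Effect

In this section, we keep the scheduler and change the controller. We then examine what happens when the dual effect is removed.

### A. A Probing Controller

The CE controller moves the threshold only as far as its estimate of $Z$. The following design moves it exponentially fast. Time is again counted from the last reception.

**Observer:** Use the model-based prediction $\bar x_0=x$, $\bar x_{k+1}=A\bar x_k+Bu_k$.

**Controller:** For a constant $r>a$, apply

$$
u_k=-L\bar x_k+r^kLv. \tag{19}
$$

**Theorem 4.1.** *Consider the loop of Section II-A under A1 and A2. If $pa^2<1$, then (19) gives mean-square stability and $J<\infty$ for all $r>a$ close enough to $a$. If $pa^2\ge1$, no controller gives mean-square stability.*

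*Proof:* Let $pa^2<1$. By (4), every $r>a$ close enough to $a$ satisfies

$$
r<a/\rho,\qquad pr^2<1,\qquad \sum_i\kappa_i(a/r)^{i+1}>0 .
$$

Choose $\omega>2\ln r$ with $pe^\omega<1$. Under (19),

$$
c^T\bar x_k=c^TA_c^kx+r^k\sum_{i<k}\kappa_i(a/r)^{i+1}.
$$

Hence $t_k\ge(r/a)^k/C-C$ for $k\ge k_x$. The $Y_k$ are Gaussian with bounded variances, so $\Pr(Y_k>t_k)\le Ce^{-\omega(k-k_x)}$ for all $k$. Splitting $\Omega_k$ according to its last unblocked slot gives

$$
P_k\le p^k+\sum_{j=1}^kp^{k-j}\Pr(Y_j>t_j)\le Ce^{-\omega(k-k_x)} .
$$

Here $e_k=L(\xi_k+r^kv)$. So (5) and Lemma 2.2, with $q=2$, prove the first statement.

The converse is the classical argument for erasure channels [4], [5]. If the last $i$ slots are blocked, no input applied so far depends on $w_{k-i},\dots,w_{k-1}$. Conditioning on the traffic therefore gives

$$
\mathbb E(\ell^Tx_k)^2\ge\ell^TR_w\ell\sum_{i=1}^kp^ia^{2i-2},
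$$

which diverges if $pa^2\ge1$. ∎

The one-sided scheduler thus costs nothing in stabilizability. The whole gap between (1) and $pa^2<1$ is due to certainty equivalence.

### B. Removing the Dual Effect

Following [1, Sec. III-B], the scheduler in the CE loop can be rewritten as a function of the primitive random variables. The sensor reconstructs $w_k$ and runs a replica $x_k^\circ$ of the CE loop, using acknowledgements. It offers the true state to the network when $c^Tx^\circ_k\ge\theta$. We call this the *equivalent scheduler*. It agrees with (2) under CE control, and its decisions do not depend on the inputs actually applied.

**Corollary 4.2.** *Assume A1–A3. Suppose that $pa^2<1$ but (1) fails. Then the infimum of $J$ is finite with the scheduler (2), whereas every controller has $J=\infty$ with the equivalent scheduler.*

*Proof:* The first statement is Theorem 4.1. With the equivalent scheduler, the plant and the replica have the same sequence $\delta_k$, and $x_k-x_k^\circ$ is a linear function of their past inputs. By induction, the two loops have the same information $\sigma$-algebras, and this difference is known to the controller. Hence

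$$
\mathbb E|x_k|^2\ge\mathbb E|\tilde x_k^\circ|^2
$$

for every controller. If $J$ were finite, the right side would have bounded time averages. Since $x^\circ_{k+1}=A_cx_k^\circ+BL\tilde x_k^\circ+w_k$, the CE loop would then have finite cost. This contradicts Theorem 3.4. ∎

## V. Extensions and Discussions

We now separate the effect of one-sidedness from that of triggering on the state, and relate the proof to earlier ideas.

### A. A One-Sided Innovations Scheduler

Another way to remove the dual effect is to trigger on the prediction error:

$$
\gamma_k=\mathbf 1\{c^T(x_k-\mathbb E[x_k\mid\mathbb I_{k-1}])\ge\theta\}. \tag{20}
$$

**Corollary 5.1.** *Let $(A,B)$ be stabilizable, and assume A1 and A2. With the scheduler (20), a mean-square stabilizing controller exists if and only if $\ln a^2+pa^2<1$.*

*Proof:* For every controller, $t_k=\mathbb E[Y_k\mid\Omega_{k-1}]-\theta/(\sigma a^k)$. Thus (6) holds with weights $\kappa_0=1$ and $\kappa_i=0$ for $i\ge1$, for which $G=1$. Section III used A3 only through the weights in (6). So Theorem 3.4 applies, with $G=1$, to the CE controller with any stabilizing gain.

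The estimation error is the same for all controllers. As in Corollary 4.2, none of them stabilizes the loop if the CE controller has infinite cost. ∎

This does not affect the dual predictor architecture of [1], whose trigger is symmetric. It shows that independence from the controls does not by itself preserve the limit $pa^2<1$.

### B. Bounded Silence Sets

For scalar plants, a second threshold at any finite distance restores the classical limit.

**Proposition 5.2.** *Take the plant and gain of Corollary 3.5. Replace (2) by a scheduler that is silent exactly when $x_k$ lies in a fixed bounded Borel set. Then the CE loop is mean-square stable if and only if $pa^2<1$.*

*Proof:* Necessity is as in Theorem 4.1. For sufficiency, let $\Omega_k$ again be the event that no packet has arrived, and put $W_k=\mathbb E[x_k^2;\Omega_k]$. The estimate and its error are orthogonal, and $|A_c|<a$. Therefore

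$$
\mathbb E[x_k^2;\Omega_{k-1}]\le a^2W_{k-1}+R_wP_{k-1}.
$$

A burst continues only if the slot is blocked or the state lies in the bounded set. Hence $W_k\le pa^2W_{k-1}+CP_{k-1}$.

We also have $\mathbb E[\tilde x_k^2;\Omega_k]\le\min\{W_k,\mathbb E\xi_k^2\}$ and $\mathbb E\xi_k^2\le Ca^{2k}$. Choose $\eta\in(0,1)$ with $p^\eta a^2<1$. Iterating the bound on $W_k$, and bounding a minimum by a weighted geometric mean, gives

$$
\mathbb E[\tilde x_k^2;\Omega_k]\le C(p^\eta a^2)^k|x|^{2\eta}+C\sum_{j<k}(pa^2)^jP_{k-1-j}(x).
$$

Now sum over the start of the burst, using $\sum_{\tau\le t}\mathbb E[\delta_\tau P_{t-\tau}(x_\tau)]=1$ for every $t$. This gives $\mathbb E\tilde x_t^2\le C+C\max_{j\le t}(\mathbb Ex_j^2)^\eta$. The proof ends as in Lemma 2.2. ∎

### C. Relation to Other Work

**Cuts through the Mean:** Grünbaum's inequality, in its log-concave form, says that each side of the mean has probability at least $1/e$ [13], [14]. The exponential law attains the bound. This is the constant that appears when $p=0$ and $G=1$. The inequality bounds the probability of silence only from below. With losses, the posterior need not be log-concave.

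**Feedback Communication:** Viewing an unstable mode as a fixed message $Z$ is a familiar device [15]. Horstein's scheme [16] locates a message by querying the posterior median. The CE controller in effect queries a lagged posterior mean, and its stability is decided by one atypical sequence of answers.

**Travelling Waves:** Comparison with upper and lower barriers is a standard way to find the speed of a monotone recursion [17]. Here the monotonicity comes from Step 1 of Lemma 3.3: lowering thresholds that lie below the conditional mean lowers that mean.

## VI. Examples

We give three examples, all with $b=c=Q_1=Q_2=1$. The numbers are evaluations of the formulas above.

### A. The Two-Step Example over a Long Horizon

Take the scheduler $x_k\ge0.5$ from [1, Sec. VI-B], with $p=0$. Then $S=(a^2+\sqrt{a^4+4})/2$ and $\nu=S/(1+S)$. For $a>1$, the CE loop is mean-square stable exactly when $a<a^*\approx1.426$. No other choice of weights works for $a\ge\sqrt e\approx1.649$.

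At $a=2$, we have $\nu\approx0.809$. The critical moment order is about $1.167$, and by (17) the second moment grows at least as fast as $1.78^k$. The probing controller (19) stabilizes this loop for every $a>1$.

### B. An Input Delay

Let $x_{k+1}=ax_k+u_{k-d}+w_k$, and append the $d$ pending inputs to the state. The LQ controller applies the scalar gain to the $d$-step prediction. A1 and A2 hold, with $c=v$ equal to the first unit vector. The weights are $\kappa_j=0$ for $j<d$ and $\kappa_j=\lambda(1-\lambda)^{j-d}$ for $j\ge d$, with $\lambda$ as in Corollary 3.5. Thus A3 holds, and

$$
G=d+1/\lambda .
$$

The CE loop therefore tolerates only a finite delay, although the delay is known and the prediction is optimal. For $a=1.1$ and $p=0$, we have $1/\lambda\approx1.564$ and $1/\ln a^2\approx5.246$. The loop is stable for $d\le3$ and unstable for $d\ge4$. With probing, any delay can be tolerated.

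### C. A Shared Network

Let $M$ identical loops share a network that grants each slot to one loop, chosen uniformly at random, whether or not it has a packet. Then $p=1-1/M$. For $a=1.01$, condition (1) permits at most $25$ loops, while probing permits $50$.

This factor of two is the limiting one. As $a\downarrow1$, $G$ stays bounded, and the largest $M$ allowed by (1) is asymptotic to $1/(2\ln a^2)$. The largest $M$ allowed by $pa^2<1$ is asymptotic to $1/\ln a^2$.

## VII. Conclusions and Future Work

For Gaussian plants satisfying A1–A3, with i.i.d. losses, we have found the exact mean-square stability region of CE control under a one-sided scheduler. The loop lag and a term due to losses must together stay below $1/\ln a^2$. A probing controller removes this restriction and leaves only $pa^2<1$. Between the two limits, passing to the equivalent scheduler makes a stabilizable loop unstabilizable.

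The analysis does not cover negative or complex dominant poles, or loops that violate A2 or A3. Without A3, the threshold can overtake the estimate, and our comparison argument no longer applies. Traffic that is correlated with the state, as in a contention-based network of such loops, also remains open.
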